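# WORST-CASE RATE-OPTIMAL CLUSTERING FOR NONPARAMETRIC FUNCTION ESTIMATION FROM CLUSTER MEANS IN KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the estimation of a function in the unit ball of a reproducing kernel Hilbert space (RKHS) when $N$ noisy responses are replaced by their means over $L$ clusters formed from the covariates. The noise level is fixed. For every bounded kernel with eigenvalues $O(j^{-k})$, $k>1$, we construct clusters for which a ridge estimator has integrated mean squared error of order at most
$$L^{-k}+\min\{(N\log L)^{-k/(k+2)},\ L^{-k/(k+1)}\}.$$
If the errors are Gaussian, the eigenvalues have exact order $j^{-k}$ and the eigenfunctions are jointly sub-Gaussian, no clustering and no estimator can improve this rate, including its logarithm. The worst-case error therefore has a polynomially long plateau in $L$, and the full-data rate requires a number of clusters proportional to $N$. We also show that K-means can be far from optimal. For each large power of two $L$ there is a covariate distribution on which exact K-means leaves an error of at least $L^{-k/(2k+1)}$, up to a logarithmic factor, for all $N\gtrsim L\log L$. This is worse than keeping $L$ random observations. Our results concern statistical accuracy, and we make no claim about running time.

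## 1 INTRODUCTION

Large data sets are often compressed before a nonparametric model is fitted. One of the simplest compressions groups similar covariates and averages the responses within each group. The resulting regression problem is small, and every observation still contributes to noise reduction. This paper asks how much accuracy such a compression can retain in an RKHS.

When the kernel eigenvalues decay like $j^{-k}$, the minimax integrated mean squared error (IMSE) with all $N$ observations has order $N^{-k/(k+1)}$ (Caponnetto & De Vito, 2007). Nyström and sketching methods keep this rate with about $N^{1/(k+1)}$ linear combinations of the responses, up to logarithms (Rudi et al., 2015; Yang et al., 2017), but each combination involves all responses. Subsampling methods keep individual responses instead (Kolossov et al., 2023; Vayness & Sangnier, 2026). Without noise, $L$ well-chosen function values give squared error $O(L^{-k})$ (Dolbeault et al., 2023).

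Our starting point is the sub-data selection method of Anonymous (n.d.). It forms $L$ clusters by K-means or kernel K-means and treats each mean response as a noisy function value at the cluster center. Its sampling weights are derived from the ridge estimator in this reduced model. Its theory is stated under eigenvalue decay and does not quantify the effect of $L$. We determine how accurate the reduced model can be made under eigenvalue decay, when both the clusters and the estimator may be chosen freely.

Averaging over bins is classical in low dimensions (Fan & Marron, 1994). More recently, Law et al. (2018) fitted Gaussian processes to aggregated outputs, and Chen et al. (2023) and Javanmard et al. (2024) studied the choice of groups for additive and generalized linear models. The closest geometric results are those of Boedihardjo et al. (2024) and Jain et al. (2023). The latter show that a distribution on the unit ball has an $L$-part partition that loses $O(1/\sqrt{\log L})$ of its covariance in Frobenius norm, and that this is optimal. Such an additive bound is too weak to give a polynomial rate. The exponent $k/(k+2)$ is known from density estimation under communication constraints (Barnes et al., 2020), where the error continues to fall polynomially with the number of messages. To our knowledge, the minimax rate for regression from freely chosen cluster means has not been determined before.

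From the perspective of what is attainable, our main step is a multiplicative partition lemma. Any polynomially large set of bounded feature vectors can be split into $O(m)$ clusters whose centers retain a fraction of order $(\log m)/m$ of the second moment in every direction, up to a ridge term. This gives the rate in the abstract for all bounded kernels with eigenvalues $O(j^{-k})$, with no condition on the eigenfunctions (Theorem 1).

From the perspective of what is impossible, we prove a matching lower bound for Gaussian errors, eigenvalues of order $j^{-k}$ and sub-Gaussian eigenfunctions (Theorem 2). We then construct distributions, one for each large power of two $L$, on which K-means is polynomially worse than simple random sampling (Theorem 3).

Section 2 sets up the problem and describes the method. Section 3 gives the upper and lower bounds, Section 4 treats K-means, and Section 5 discusses limitations. Proofs are in the Appendix.

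## 2 Regularization with Cluster Means

Let $X_1,\dots,X_N$ be i.i.d. with distribution $\pi$, and let
$$y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,N.$$
The errors are i.i.d. and independent of the covariates, with mean zero and fixed variance $\sigma^2>0$. The function $f_0$ lies in the separable RKHS $\mathscr H$ of a kernel $K$ with $\mathbb E K(X,X)<\infty$.

Write $\phi(x)=K(x,\cdot)$ and $\Sigma=\mathbb E\{\phi(X)\otimes\phi(X)\}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. The eigenfunctions $\psi_j$ with $\lambda_j>0$ are taken orthonormal in $L^2(\pi)$, so that $\|\psi_j\|_{\mathscr H}^2=1/\lambda_j$. The $L^2(\pi)$ norm is denoted by $\|\cdot\|$. Fix $k>1$. We use two conditions.

**(A1)** $K(x,x)\le1$ for all $x$, and $\lambda_j\le c_+j^{-k}$ for all $j$.

**(A2)** $\lambda_j\ge c_-j^{-k}$ for all $j$, where $c_->0$. For some $v$ and all finitely supported sequences $\theta$,
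$$\mathbb E\exp\Big\{\sum_j\theta_j\psi_j(X)\Big\}\le\exp\Big(\frac v2\sum_j\theta_j^2\Big).$$

A *clustering rule* partitions $\{1,\dots,N\}$ into at most $L$ clusters $\mathcal C_l$, using only the covariates and independent randomization. Let $N_l=|\mathcal C_l|$, and let $\bar y_l$ be the mean response in $\mathcal C_l$. A *cluster-mean estimator* may use all covariates, the randomization and the partition, but it sees the responses only through the $\bar y_l$. Define
$$\mathrm{IMSE}(\hat f)=\sup_{\|f_0\|_{\mathscr H}\le1}\mathbb E\|\hat f-f_0\|^2 .$$
Let $R(N,L)$ be its infimum over all clustering rules and cluster-mean estimators.

### 2.1 Proposed Method for Forming the Clusters

Let $\mu_l=N_l^{-1}\sum_{i\in\mathcal C_l}\phi(X_i)$ be the center of $\mathcal C_l$ in feature space. Then $\bar y_l=\langle f_0,\mu_l\rangle_{\mathscr H}+\bar\epsilon_l$ holds exactly. We use the ridge estimator
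$$\hat f=\arg\min_{f\in\mathscr H}\sum_l\frac{N_l}N\{\bar y_l-\langle f,\mu_l\rangle_{\mathscr H}\}^2+\lambda^\star\|f\|_{\mathscr H}^2. \tag{1}$$
Its accuracy is governed by the operator
$$B=\sum_l\frac{N_l}N\,\mu_l\otimes\mu_l .$$
Kernel K-means maximizes the trace of $B$. Estimation needs a lower bound on $B$ in every important direction, and Algorithm 1 is built to provide one. Appendix D specifies Steps 1–4.

**Algorithm 1** Clustering and Ridge Estimation

**Require:** data, kernel $K$, dimension $m$, working size $n\le N$, tuning parameter $\lambda^\star$.

1. **Peeling.** Split the first $n$ observations into pieces within which no point has large leverage in the leading $2m$ empirical principal components.
2. **Tilting.** Apply about $\frac14\log_2m$ successive random reweightings to the uniform distribution on a piece. Each outcome is a candidate fractional cluster.
3. **Selecting.** Choose $24m$ weighted candidates that retain the information of the whole family and use no observation more than once in total.
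4. **Rounding.** Convert them into disjoint clusters. Unassigned observations form one more cluster, and observations $n+1,\dots,N$ form another.
5. **Fitting.** Return (1).

## 3 Theoretical Justification

For $2\le L\le N$, put
$$\rho(N,L)=L^{-k}+\min\Big\{(N\log L)^{-\frac k{k+2}},\ L^{-\frac k{k+1}}\Big\}.$$

### 3.1 Rate and Tuning Under the Proposed Method

The following deterministic lemma describes the output of Steps 1–4.

**Lemma 1.** *For every $b\ge1$ there are constants $C_b$ and $m_b$ with the following property. Let $m\ge m_b$ and $n\le m^b$ be positive integers, and let $\phi_1,\dots,\phi_n$ lie in the unit ball of a Hilbert space. Put $\hat\Sigma=n^{-1}\sum_i\phi_i\otimes\phi_i$, and let $\tau$ be the sum of its eigenvalues after the $m$ largest. There is a partition of $\{1,\dots,n\}$ into at most $25m$ clusters, with means $\mu_l$, such that $B_n=\sum_l(|\mathcal C_l|/n)\,\mu_l\otimes\mu_l$ satisfies*
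$$\hat\Sigma\preceq C_b\Big\{\frac m{\log m}\,B_n+\Big(\frac\tau m+\frac{m^2}{n\log m}\Big)I\Big\}. \tag{2}$$

The proof draws on three known ideas. The peeling is a variant of outlier removal (Dunagan & Vempala, 2004). The tilting is a bounded, discrete-time form of stochastic localization (Eldan, 2013; 2020), driven by random Fourier features (Rahimi & Recht, 2007). The selection uses the lower barrier of Batson et al. (2012), with side constraints in the spirit of de Carli Silva et al. (2016). Two difficulties are specific to clusters. They must be disjoint, and their centers must retain the leading directions without amplifying the remaining ones.

*Theorem* 1. Assume (A1), and let $2\le L\le N$. There are a clustering rule and a tuning parameter $\lambda^\star$, chosen using only $K$, $k$, $N$ and $L$, such that the estimator (1) satisfies
$$\mathrm{IMSE}(\hat f)\le C\rho(N,L).$$
The constant $C$ depends only on $k$, $c_+$ and $\sigma$.

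Algorithm 1 attains $L^{-k}+(N\log L)^{-k/(k+2)}$ with
$$m=\Big\lfloor\min\Big\{\frac L{26},(N\log L)^{\frac1{k+2}}\Big\}\Big\rfloor,\qquad n=\min\{N,\lfloor m^{k+2}\rfloor\},\qquad\lambda^\star=\frac{n\log m}{Nm^{k+1}}, \tag{3}$$
provided $m$ exceeds a constant. The rate $L^{-k/(k+1)}$ is attained by keeping $L-1$ observations as singleton clusters, which amounts to a simple random sample (SRS).

### 3.2 Lower Bound Under Any Clustering Method

*Theorem* 2. Assume (A2) and Gaussian errors. For $2\le L\le N$,
$$R(N,L)\ge c\,\rho(N,L),$$
where $c>0$ depends only on $k$, $c_-$, $v$ and $\sigma$. The same bound holds if each $\bar y_l$ is replaced by $\sum_{i\in\mathcal C_l}w_iy_i$, for arbitrary real weights chosen from the covariates and the randomization.

Conditions (A1) and (A2) can hold together. With $\zeta(k)=\sum_jj^{-k}$, one example is $K(x,x')=\zeta(k)^{-1}\sum_jj^{-k}x_jx_j'$ on sequences of independent random signs. Another is the continuous stationary kernel
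$$K(x,x')=\zeta(k)^{-1}\sum_{j\ge1}j^{-k}\cos\{2\pi2^j(x-x')\}$$
with uniform design on $[0,1]$. To verify (A2) for it, apply $e^{a\cos u}\le\cosh a+\sinh a\cos u$ at each frequency. No nonempty signed sum of distinct powers of two vanishes, so the product of these bounds integrates to a product of hyperbolic cosines. This gives $v=2$.

Under both conditions and Gaussian errors, $R(N,L)\asymp\rho(N,L)$. Table 1 lists the three regimes.

Table 1: Minimax IMSE from $L$ cluster means under (A1), (A2) and Gaussian errors.

| Number of clusters | Order of $R(N,L)$ |
|---|---|
| $2\le L\le(N\log N)^{1/(k+2)}$ | $L^{-k}$ |
| $(N\log N)^{1/(k+2)}\le L\le(N\log N)^{(k+1)/(k+2)}$ | $(N\log N)^{-k/(k+2)}$ |
| $(N\log N)^{(k+1)/(k+2)}\le L\le N$ | $L^{-k/(k+1)}$ |

For $k=2$, increasing $L$ from about $N^{1/4}$ to about $N^{3/4}$ changes the best possible error by only a constant factor. Beyond the plateau, no clustering improves on the rate of an SRS of size $L$. In particular, $R(N,L)=O(N^{-k/(k+1)})$ holds for these kernels if and only if $L\asymp N$.

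## 4 Method Comparison: Proposed vs. Simple Random Sample vs. K-means

The next result uses a linear kernel on $\ell^2$. Euclidean and kernel K-means then coincide, and $f_0$ at a cluster center equals its cluster average. The loss is thus caused entirely by the choice of clusters.

*Theorem* 3. Assume Gaussian errors. There are positive constants $c$, $C$ and $L_0$, depending only on $k$ and $\sigma$, such that the following holds. For every power of two $L\ge L_0$ there is a distribution $\pi$ on the unit ball of $\ell^2$ with two properties.

(i) The linear kernel has $\lambda_j=j^{-k}/\{2\zeta(k)\}$, and $|\psi_j|\le\sqrt2$ almost surely for all $j$.

(ii) Let $N\ge CL\log L$, and let the partition globally minimize the K-means objective with at most $L$ clusters. Then every cluster-mean estimator satisfies
$$\mathrm{IMSE}(\hat f)\ge c\,\{L(\log L)^{k-1}\}^{-\frac k{2k+1}}.$$

On the same distribution, Theorem 1 gives $O(L^{-k/(k+1)})$ for every $N\ge L$, and $O(L^{-k})$ for $N\ge L^{k+2}$. Thus, with enough data, order $\varepsilon^{-1/k}$ proposed clusters or $\varepsilon^{-1-1/k}$ random singletons guarantee error $\varepsilon$ under (A1). Along powers of two, the same guarantee for K-means requires at least order $\varepsilon^{-2-1/k}$ clusters, up to logarithms. In the example, K-means spends almost all of its centers on well-separated light atoms, while the unknown signal varies inside a few heavy clusters.

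Theorems 2 and 3 also apply to the center-based estimator in Section 2.1 of Anonymous (n.d.), which averages a uniform subsample of each cluster. Suppose that its tuning parameter and its positive subsample sizes depend only on the covariates and the test point. That estimator is linear in the subsample means, so its expectation over the subsampling is a cluster-mean estimator. By Jensen's inequality, taking this expectation does not increase the IMSE. The final algorithm of that paper refits on individual responses, and our bounds do not cover that step.

## 5 Discussion

Eigenvalue decay alone guarantees that a small dense sketch keeps the full-data rate. For cluster means it guarantees exactly $\rho(N,L)$, and K-means does not achieve even this. A stronger guarantee must use further structure, such as low-dimensional covariates and a smooth kernel, for which Theorem 2 need not apply.

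Three questions remain open. Algorithm 1 is an existence construction, and we have not given a fast implementation. We do not know whether $k/(2k+1)$ is the exact worst-case exponent for K-means, or whether a single distribution exhibits it for all $L$. Finally, our results do not cover overlapping clusters or clusters that depend on the responses.

## REFERENCES

Anonymous. Optimal sub-data selection for nonparametric function estimation in kernel learning with large-scale data. Manuscript under double-blind review, n.d.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 2020.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain: Computationally efficient, private and accurate synthetic data. *Foundations of Computational Mathematics*, 2024.

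A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 2007.

L. Chen, G. Fu, A. Karbasi, and V. Mirrokni. Learning from aggregated data: Curated bags versus random bags. Preprint, 2023.

M. K. de Carli Silva, N. Harvey, and C. Sato. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*, 2016.

M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis*, 2023.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 2004.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

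J. Fan and J. S. Marron. Fast implementations of nonparametric curve estimators. *Journal of Computational and Graphical Statistics*, 1994.

V. Jain, H. T. Pham, and T.-D. Vuong. Optimal minimization of the covariance loss. *IEEE Transactions on Information Theory*, 2023.

A. Javanmard, M. Fahrbach, and V. Mirrokni. PriorBoost: An adaptive algorithm for learning from aggregate responses. In *ICML*, 2024.

G. Kolossov, A. Montanari, and P. Tandon. Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563, 2023.

H. C. L. Law et al. Variational learning on aggregate outputs with Gaussian processes. In *NeurIPS*, 2018.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NeurIPS*, 2007.

A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. In *NeurIPS*, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

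E. Vayness and M. Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Yang, M. Pilanci, and M. J. Wainwright. Randomized sketches for kernels: Fast and optimal nonparametric regression. *The Annals of Statistics*, 2017.

# A PROOF OF THEOREM 1

We first turn an operator inequality into a risk bound, and then verify the inequality for two clustering rules. For an integer $m\ge1$, let $\lambda=m^{-k}$. Condition (A1) gives
$$\mathcal N:=\operatorname{tr}\{\Sigma(\Sigma+\lambda I)^{-1}\}\le m+m^k\sum_{j>m}\lambda_j\le Cm.$$

### A.1 Deterministic and Stochastic Errors

Suppose that, for a number $\eta>0$ and a function $Z$ of the covariates,
$$\Sigma+\lambda I\preceq Z(\eta^{-1}B+\lambda I). \tag{4}$$
Take $\lambda^\star=\eta\lambda$ and $T=B+\lambda^\star I$. The solution of (1) satisfies
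$$\hat f-f_0=-\lambda^\star T^{-1}f_0+T^{-1}\sum_l\frac{N_l}N\bar\epsilon_l\,\mu_l .$$
Since $\Sigma\preceq ZT/\eta$, the squared $L^2(\pi)$ norm of the first term is at most
$$(Z/\eta)(\lambda^\star)^2\langle f_0,T^{-1}f_0\rangle_{\mathscr H}\le Z\lambda .$$
Given the covariates, the sum in the second term has mean zero and covariance $\sigma^2B/N$. Also,
$$T^{-1}BT^{-1}\preceq T^{-1}\preceq(Z/\eta)(\Sigma+\lambda I)^{-1}.$$
Therefore
$$\mathrm{IMSE}(\hat f)\le\mathbb E(Z)\Big(m^{-k}+\frac{C\sigma^2m}{N\eta}\Big). \tag{5}$$

### A.2 From Empirical to Population Second Moments

Let $\hat\Sigma$ be computed from the first $n$ covariates, and put
$$U=\|(\Sigma+\lambda I)^{-1/2}(\Sigma-\hat\Sigma)\|_{\mathrm{HS}}^2 .$$
Independence and $K(x,x)\le1$ give $\mathbb EU\le\mathcal N/n\le Cm/n$. By the Cauchy–Schwarz inequality,
$$\langle f,(\Sigma-\hat\Sigma)f\rangle_{\mathscr H}\le\tfrac12\langle f,(\Sigma+\lambda I)f\rangle_{\mathscr H}+\tfrac12U\|f\|_{\mathscr H}^2 .$$
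Hence
$$\Sigma+\lambda I\preceq2\hat\Sigma+(2\lambda+U)I. \tag{6}$$
The tail sum $\tau$ is at most the trace of $\hat\Sigma$ on the orthogonal complement of the first $m$ eigenvectors of $\Sigma$. Thus $\mathbb E\tau\le\sum_{j>m}\lambda_j\le Cm\lambda$.

### A.3 Order of the IMSE and Tuning

**Singletons.** Let $n=L-1$ and $m=\lfloor n^{1/(k+1)}\rfloor$. Make the first $n$ observations singletons and put the others in one cluster. Then $B\succeq(n/N)\hat\Sigma$. By (6), inequality (4) holds with $\eta=n/N$ and $Z=2+U/\lambda$. Since $\mathbb EZ\le C$, (5) gives $\mathrm{IMSE}(\hat f)\le CL^{-k/(k+1)}$.

**Algorithm 1.** Choose $m$ and $n$ by (3), and let $b=k+2$. We may assume $m_b\ge2$. If $m<m_b$, then $L^{-k}+(N\log L)^{-k/(k+2)}$ is bounded below by a positive constant, and the singleton rule already attains this order.

Suppose that $m\ge m_b$. We claim that
$$\frac{m^2}{n\log m}\le Cm^{-k}. \tag{7}$$
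This is immediate if $n=\lfloor m^{k+2}\rfloor$. Otherwise $L\le N=n\le m^{k+2}$, and so $m^{k+2}\le N\log L\le(k+2)\,n\log m$.

Apply Lemma 1 to the first $n$ feature vectors. To obtain a measurable rule, take the first partition in a fixed enumeration that satisfies its conclusion. Put the remaining observations in one cluster. There are at most $25m+1\le L$ clusters, and $B\succeq(n/N)B_n$. By (2), (6) and (7), inequality (4) holds with
$$\eta=\frac{n\log m}{Nm},\qquad Z=C\Big(1+\frac\tau{m\lambda}+\frac U\lambda\Big).$$
Section A.2 and (7) give $\mathbb EZ\le C$. Then (5) and (7) yield
$$\mathrm{IMSE}(\hat f)\le Cm^{-k}\le C\{L^{-k}+(N\log L)^{-k/(k+2)}\}.$$
Using the rule with the smaller of the two rates proves the theorem. □

# B PROOF OF THEOREM 2

We treat weighted sums directly. After rescaling, assume that $\sum_{i\in\mathcal C_l}w_i^2=1$ in each cluster. A cluster whose weights all vanish may be given arbitrary unit-norm weights, since this only adds information. Ordinary means correspond to $w_i=N_l^{-1/2}$. Given the covariates and the randomization, the observed sums are independent Gaussian variables with variance $\sigma^2$.

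### B.1 A Testing Bound

Define
$$I_j=\sum_l\Big\{\sum_{i\in\mathcal C_l}w_i\psi_j(X_i)\Big\}^2 .$$
Let $\mathcal J$ be a set of $m$ indices, and let $\delta>0$ satisfy $\delta^2\sum_{j\in\mathcal J}\lambda_j^{-1}\le1$. We claim that
$$\mathbb P\Big(\frac1m\sum_{j\in\mathcal J}I_j\le\frac{\sigma^2}{4\delta^2}\Big)\ge\frac12\quad\Longrightarrow\quad\mathrm{IMSE}(\hat f)\ge\frac{m\delta^2}4 . \tag{8}$$

This is Assouad's argument (Tsybakov, 2009), and it does not use (A2). Let $f_0=\delta\sum_{j\in\mathcal J}s_j\psi_j$ with independent uniform signs $s_j$, and condition on the covariates and the randomization. Changing $s_j$ gives Kullback–Leibler divergence $2\delta^2I_j/\sigma^2$. By Pinsker's inequality, the total variation distance is at most $\delta\sqrt{I_j}/\sigma$.

Since $(t-\delta)^2+(t+\delta)^2\ge2\delta^2$ for all $t$, the average squared error in the $j$th coefficient is at least $\delta^2(1-\delta\sqrt{I_j}/\sigma)$. Sum over $j$ and use the Bessel and Cauchy–Schwarz inequalities. On the event in (8), the conditional Bayes risk is at least $m\delta^2/2$. This proves (8).

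### B.2 Information in All Partitions Simultaneously

Take $\mathcal J=\{1,\dots,m\}$. For a deterministic partition and deterministic normalized weights, let $Y$ be the vector with entries $\sum_{i\in\mathcal C_l}w_i\psi_j(X_i)$. Its dimension is at most $Lm$. Independence and (A2) give $\mathbb Ee^{\langle\theta,Y\rangle}\le e^{v|\theta|^2/2}$. With an independent standard Gaussian vector $g$,
$$\mathbb Ee^{|Y|^2/(4v)}=\mathbb Ee^{\langle g,Y\rangle/\sqrt{2v}}\le\mathbb Ee^{|g|^2/4}\le2^{Lm/2}.$$

There are at most $L^N$ partitions. For each cluster, take a $1/2$-net of the unit sphere in $\mathbb R^{N_l}$ with at most $5^{N_l}$ points. The norm of a linear map is at most twice its maximum on such a net. Hence, for every partition and all weights, $\sum_{j\le m}I_j$ is at most four times the maximum of $|Y|^2$ over a fixed family of at most $(5L)^N$ choices. Jensen's inequality gives
$$\mathbb E\sum_{j\le m}I_j\le16v\{N\log(5L)+Lm\}.$$
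By Markov's inequality, with probability at least $1/2$,
$$\frac1m\sum_{j\le m}I_j\le32v\Big\{L+\frac{N\log(5L)}m\Big\}.$$
Set $\delta^2=c_-m^{-k-1}$ and
$$m=\big\lceil C\max\{L^{1/(k+1)},(N\log L)^{1/(k+2)}\}\big\rceil .$$
For $C$ sufficiently large, (8) applies. It gives
$$\mathrm{IMSE}(\hat f)\ge\frac{c_-m^{-k}}4\ge c\min\{L^{-k/(k+1)},(N\log L)^{-k/(k+2)}\}.$$

### B.3 A Dimension Bound

Let $f_0=\sum_{j\le2L}\theta_j\psi_j$, with $\theta$ uniform on the sphere of radius $\lambda_{2L}^{1/2}$ in $\mathbb R^{2L}$. Then $\|f_0\|_{\mathscr H}\le1$. Given the covariates and the randomization, the observations depend on $\theta$ only through $P\theta$, for an orthogonal projection $P$ of rank at most $L$.

By reflection symmetry, the posterior mean of $(I-P)\theta$ is zero. The Bayes risk is therefore at least
$$\mathbb E|(I-P)\theta|^2\ge\lambda_{2L}/2\ge cL^{-k}.$$
Averaging this bound with that of Section B.2 proves the theorem. □

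# C PROOF OF THEOREM 3

### C.1 The Distribution

Write $L=2^D$, $J=8D$ and $c_k=1/\{2\zeta(k)\}$. For a constant $C_1$ chosen below, let
$$m=\big\lceil C_1(LJ^{k-1})^{1/(2k+1)}\big\rceil .$$
Let $s$ be the largest power of two not exceeding $\sigma^2m^{k+1}/32$. Since $k>1$, for large $L$ we have $J\le m\le s$ and $sm\le L$.

Fix a subspace $E\subset\mathbb F_2^D$ with $s$ elements. Choose linear functionals $a_1,\dots,a_m$ on $\mathbb F_2^D$ with two properties:

- their restrictions to $E$ are distinct;
- each $t\ne0$ has $a_j(t)=1$ for at least $J/4$ indices $j\le J$.

Such a choice exists. For independent uniform $a_1,\dots,a_J$, Hoeffding's inequality and a union bound show that one of the two properties fails with probability at most $2^De^{-J/8}+J^2/s$. This is less than one for large $L$. The remaining functionals can be chosen because $m\le s$.

Let $T$ follow the equal mixture of the uniform distributions on $\mathbb F_2^D$ and on $E$. With independent random signs $\xi_j$, set
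$$\psi_j=(-1)^{a_j(T)}\quad(j\le m),\qquad\psi_j=\frac{\xi_j\mathbf 1\{T\in E\}}{\sqrt{\mathbb P(T\in E)}}\quad(j>m).$$
These variables are orthonormal and bounded by $\sqrt2$. Let $X=(\sqrt{c_kj^{-k}}\,\psi_j)_{j\ge1}$. Then $|X|\le1$ and (i) holds.

Write $X=x_T+Z$, where $x_T$ contains the first $m$ coordinates. For $t\ne t'$,
$$|x_t-x_{t'}|^2\ge\Delta^2:=c_kJ^{1-k},\qquad|Z|^2\le r^2:=\frac{2c_km^{1-k}}{k-1}.$$
For large $L$ we have $r\le\Delta/10$.

### C.2 The K-means Solution

Let $G_t=\{i:T_i=t\}$ and $n_t=|G_t|$. We first show that, for large $L$ and $N\ge CL\log L$, the following holds for all $t$ with probability at least $3/4$:
$$\frac N{4L}\le n_t\le\frac{2N}s,\qquad\Big\|\sum_{i\in G_t}Z_i\otimes Z_i\Big\|_{\rm op}\le\beta:=\frac{C_2N}{sm^k}. \tag{9}$$
Here $C_2$ depends only on $k$.

The bounds on $n_t$ follow from Chernoff's inequality, because $1/(2L)\le\mathbb P(T=t)\le1/s$. The operator in (9) vanishes for $t\notin E$. For $t\in E$, recall that a $p\times q$ matrix of independent signs has norm at most $C(\sqrt p+\sqrt q+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5). Conditionally on the $T_i$, apply this to each block $2^am<j\le2^{a+1}m$, $a\ge0$, with $u^2=2^am$. Except with total probability $O(se^{-m})$, all the operator norms in (9) are at most
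$$C\sum_{a\ge0}(2^am)^{-k}(n_t+2^am)\le C'm^{-k}(n_t+m).$$
Since $m\le N/s$, this proves (9).

As $s\ge\sigma^2m^{k+1}/64$, we can fix $C_1$ so that
$$\beta<\frac{3N\Delta^2}{400L}. \tag{10}$$
We claim that on the event (9), the only optimal K-means partition is $\{G_t\}$. Its cost is $\sum_tW_t$, where $W_t\le n_tr^2$ is the sum of squares of $G_t$ about its mean.

Consider any optimal partition. Every point is assigned to a nearest center. Let $e_t$ count the centers at distance less than $\Delta/2$ from $x_t$, so that $\sum_te_t\le L$. Call $t$ *good* if every point of $G_t$ is assigned to one of these $e_t$ centers, and *bad* otherwise.

If $t$ is bad, some point of $G_t$ is at distance at least $\Delta/2-r$ from all centers. Every point of $G_t$ is then at distance at least $\Delta/2-3r\ge\Delta/5$ from all centers. The cost of $G_t$ is at least
$$\frac{n_t\Delta^2}{25}\ge W_t+\frac{3N\Delta^2}{400L}.$$

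If $t$ is good, $G_t$ is split into at most $e_t$ parts, where $e_t\ge1$. The between-part scatter operator has rank at most $e_t-1$ and is dominated by $\sum_{i\in G_t}Z_i\otimes Z_i$. The cost of $G_t$ is therefore at least $W_t-(e_t-1)\beta$.

There are $L$ labels, so $\sum_{t\text{ good}}(e_t-1)$ is at most the number of bad labels. By (10), the presence of a bad label would make the total cost exceed $\sum_tW_t$. Hence all labels are good and every $e_t$ equals one. This proves the claim.

### C.3 Order of the IMSE

Take $\mathcal J=\{m+1,\dots,2m\}$ and $\delta^2=c_k(2m)^{-k}/m$. For the partition $\{G_t\}$, the signs are independent of the groups, so $\mathbb EI_j\le2s$ for $j\in\mathcal J$. With probability at least $3/4$, that partition therefore satisfies
$$\frac1m\sum_{j\in\mathcal J}I_j\le8s\le\frac{\sigma^2}{4\delta^2}.$$
By Section C.2, the K-means partition satisfies the same inequality with probability at least $1/2$. Now (8) gives $\mathrm{IMSE}(\hat f)\ge c_k(2m)^{-k}/4$, which proves (ii). □

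# D PROOF OF LEMMA 1

We work in the finite-dimensional span of the $\phi_i$, with norm $|\cdot|$. Identify a vector $f$ with the function $f(i)=\langle f,\phi_i\rangle$, and write $\|f\|_n^2=\langle f,\hat\Sigma f\rangle$. For a probability vector $\nu$, write $\nu(f)=\sum_i\nu(i)f(i)$.

Let $V$ be the span of the leading $2m$ eigenvectors of $\hat\Sigma$, or the whole space if its dimension is smaller. Then
$$\|f\|_n^2\le(\tau/m)|f|^2\qquad(f\perp V). \tag{11}$$
Throughout, $m$ is sufficiently large in terms of $b$, and $\Theta=16b$.

### D.1 Peeling

Let $h_i$ be the projection of $\phi_i$ onto $V$. For a set $S$ of indices, let $G_S=I_V+\sum_{i\in S}h_i\otimes h_i$. Then
$$0\le\log\det G_S\le2m\log(1+n)\le4bm\log m .$$
Given the set $U$ of indices not yet removed, remove a nonempty $S\subseteq U$ that minimizes $\log\det G_S-\Theta m\log|S|$. Comparison with $U$ gives $|S|\ge m^{-1/4}|U|$. Repeating this step partitions the indices into $p\le1+m^{1/4}\log n\le m^{1/2}$ pieces.

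Let $S$ be a piece, let $i\in S$, and put $\ell_i=\langle h_i,G_S^{-1}h_i\rangle$. We have $\det G_{S\setminus\{i\}}=(1-\ell_i)\det G_S$. If $|S|\ge2$, minimality gives
$$\ell_i\le-\log(1-\ell_i)\le\Theta m\log\frac{|S|}{|S|-1}\le\frac{2\Theta m}{|S|}.$$
The final bound also holds if $|S|=1$. Thus $u_i=|S|^{1/2}G_S^{-1/2}h_i$ satisfies $|u_i|^2\le2\Theta m$.

Let $\nu_0$ be uniform on $S$. For $f\in V$, put $\theta=|S|^{-1/2}G_S^{1/2}f$. Then
$$f(i)=\langle\theta,u_i\rangle\quad(i\in S),\qquad|\theta|^2=\nu_0(f^2)+|f|^2/|S|. \tag{12}$$

### D.2 Tilting

**One step.** Fix a piece $S$. Given a probability vector $\nu_t$ on $S$, let $\Gamma_t$ be the covariance of $u$ under $\nu_t$, and set
$$v_i=(8\Theta m)^{-1/2}(I+\Gamma_t)^{-1/2}\{u_i-\nu_t(u)\}.$$
Then $|v_i|\le1$ and $\nu_t(v\otimes v)\preceq(8\Theta m)^{-1}I$. Draw a fresh standard Gaussian vector $g\in V$ and define
$$s_i=e^{(|v_i|^2-1)/2}\sin\langle g,v_i\rangle,\qquad\nu_{t+1}(i)=\nu_t(i)\Big[1+\tfrac12\{s_i-\nu_t(s)\}\Big].$$
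Since $|s_i|\le1$ and $\mathbb E_gs_i=0$, the $\nu_t$ form a martingale of probability vectors with $\nu_{t+1}\le2\nu_t$.

The Gaussian characteristic function gives $\mathbb E_g(s_is_j)=e^{-1}\sinh\langle v_i,v_j\rangle$. With $\tilde f=f-\nu_t(f)$, it follows that
$$\mathbb E_g\{\nu_{t+1}(f)-\nu_t(f)\}^2=\frac1{4e}\sum_{q\text{ odd}}\frac1{q!}\big|\nu_t(\tilde f\,v^{\otimes q})\big|^2. \tag{13}$$

Put $\gamma=1/(32e\Theta m)$. Every scalar function $F$ satisfies $|\nu_t(Fv)|^2\le(8\Theta m)^{-1}\nu_t(F^2)$. Apply this to each coordinate of $\tilde fv^{\otimes(q-1)}$ and sum. Since $|v_i|\le1$ and $\sinh1<2$, for every $f$,
$$\mathbb E_g\{\nu_{t+1}(f)-\nu_t(f)\}^2\le2\gamma\operatorname{Var}_{\nu_t}(f). \tag{14}$$
For $f\in V$, the term $q=1$ in (13) equals $\gamma\langle\theta,\Gamma_t^2(I+\Gamma_t)^{-1}\theta\rangle$. The inequality $x^2/(1+x)\ge(3x-1)/4$, valid for $x\ge0$, then gives
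$$\mathbb E_g\{\nu_{t+1}(f)-\nu_t(f)\}^2\ge\gamma\big\{\tfrac34\operatorname{Var}_{\nu_t}(f)-\tfrac14|\theta|^2\big\}. \tag{15}$$

**Iteration.** Run $D=\lfloor\frac14\log_2m\rfloor$ steps, and let $\eta=\gamma D$. Then $c_b(\log m)/m\le\eta\le1/12$ for some $c_b>0$. Put $w_t=\mathbb E\{\nu_t(f)-\nu_0(f)\}^2$. The martingale property gives
$$\mathbb E\operatorname{Var}_{\nu_t}(f)=\nu_0(f^2)-\nu_0(f)^2-w_t .$$
By (14) and orthogonality of the increments, for every $f$ and $t\le D$,
$$w_t\le2\eta\,\nu_0(f^2)\le\tfrac16\nu_0(f^2). \tag{16}$$
For $f\in V$, summing (15) and using (12) and (16) gives
$$w_D\ge\eta\Big\{\tfrac38\nu_0(f^2)-\tfrac34\nu_0(f)^2-\frac{|f|^2}{4|S|}\Big\}. \tag{17}$$

**The family of candidates.** Now choose the piece $S$ with probability $|S|/n$, and run the process on it. Define
$$\varphi(i)=n\nu_D(i),\qquad z=\sum_i\nu_D(i)\phi_i,\qquad M=\mathbb E(z\otimes z).$$
Then
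$$\mathbb E\varphi(i)=1\ \text{ for all }i,\qquad\mathbb E\max_i\varphi(i)\le p\,2^D\le W:=m^{3/4}. \tag{18}$$

Consider the positive semidefinite quadratic form
$$Q(f)=\mathbb E\big[\{\nu_D(f)-\nu_0(f)\}^2+\eta\,\nu_0(f)^2\big].$$
The martingale property gives $Q(f)\le\langle f,Mf\rangle$. By (16), $Q(f)\le3\eta\|f\|_n^2$ for all $f$. By (17),
$$Q(f)\ge\frac\eta4\Big(\|f\|_n^2-\frac pn|f|^2\Big)\qquad(f\in V).$$
Write a general $f$ as $f_1+f_2$, with $f_1\in V$ and $f_2\perp V$. We have $\|f\|_n^2=\|f_1\|_n^2+\|f_2\|_n^2$ and $Q(f_1)\le2Q(f)+2Q(f_2)$. Together with (11), these bounds give
$$\hat\Sigma\preceq\frac8\eta M+\Big(\frac{25\tau}m+\frac mn\Big)I. \tag{19}$$

Let $V'$ be the span of $V$ and the $p$ piece means, so that $\dim V'\le3m$. For $f\perp V'$ we have $\nu_0(f)=0$, and (16) gives $\langle f,Mf\rangle\le2\eta\|f\|_n^2$. The trace of $M$ on $V'^\perp$ is therefore at most $2\eta\tau$, and so is the sum of its eigenvalues after the first $3m$. With $\alpha=2\eta\tau/m+1/n$, we obtain
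$$\operatorname{tr}\{M(M+\alpha I)^{-1}\}\le\Phi:=4m. \tag{20}$$

### D.3 Selecting

If $M=0$, then (19) already proves the lemma, so assume $M\ne0$. We maintain an operator $A\succ0$ with $\operatorname{tr}(MA^{-1})\le\Phi$, and loads $\Lambda_1,\dots,\Lambda_n$. By (20), we can start from $A=M+\alpha I$ and $\Lambda_i=0$.

**One step.** Put $\delta=1/(3\Phi)$ and $A'=A-\delta M$. Let $y_j$ be the eigenvalues of $A^{-1/2}MA^{-1/2}$. Their sum is at most $\Phi$, so $A'\succ0$. The eigenvalues of $MA'^{-1}$ are $y_j'=y_j/(1-\delta y_j)\le\frac32y_j$. The trace increases by
$$\Delta=\sum_j(y_j'-y_j)=\delta\sum_jy_jy_j',\qquad 0<\Delta\le\delta\sum_jy_j'^2 .$$
Define
$$\mathcal L(z)=\Delta^{-1}\langle z,A'^{-1}MA'^{-1}z\rangle-\langle z,A'^{-1}z\rangle .$$
Then
$$\mathbb E\mathcal L(z)=\Delta^{-1}\sum_jy_j'^2-\sum_jy_j'\ge3\Phi-\tfrac32\Phi>\Phi .$$

Let $(r_i)$ be the probability vector proportional to $e^{\Lambda_i/(2W)}$. Assign each candidate the positive cost
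$$\kappa=\frac12\sum_ir_i\varphi(i)+\frac1{2W}\max_i\varphi(i).$$
By (18), $\mathbb E\kappa\le1$. Some candidate therefore satisfies $\mathcal L(z)\ge\Phi\kappa$. Select it, put $a=1/\kappa$, and update
$$A\leftarrow A'+\frac a\Phi\,z\otimes z,\qquad\Lambda_i\leftarrow\Lambda_i+a\varphi(i).$$
By the Sherman–Morrison formula, the rank-one term reduces $\operatorname{tr}(MA'^{-1})$ by
$$\frac{\langle z,A'^{-1}MA'^{-1}z\rangle}{\Phi\kappa+\langle z,A'^{-1}z\rangle}\ge\Delta .$$
Thus the conditions on $A$ are preserved.

The definition of $\kappa$ gives $a\varphi(i)\le2W$ and $\sum_ir_ia\varphi(i)\le2$. Since $e^x\le1+2x$ on $[0,1]$, the sum $\sum_ie^{\Lambda_i/(2W)}$ grows by a factor of at most $1+2/W$.

**Outcome.** Perform $6\Phi=24m$ steps, with selections $(a_l,\varphi_l,z_l)$. The final operator is
$$A=\alpha I-M+\Phi^{-1}\sum_la_l\,z_l\otimes z_l\succ0 .$$
The loads satisfy
$$\max_i\Lambda_i\le2W\Big(\log n+\frac{48m}W\Big)\le100m,$$
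because $\log n\le b\log m$.

Put $\omega_l(i)=a_l\varphi_l(i)/(100m)$ and $n_l=\sum_i\omega_l(i)=na_l/(100m)$. Then $\sum_l\omega_l(i)\le1$ and $\sum_i\omega_l(i)\phi_i=n_lz_l$. With $B_0=\sum_l(n_l/n)\,z_l\otimes z_l$, positivity of $A$ gives
$$M\preceq25B_0+\alpha I. \tag{21}$$

### D.4 Rounding

Independently assign each $i$ to cluster $\mathcal C_l$ with probability $\omega_l(i)$, and to one extra cluster with the remaining probability. There are at most $24m+1\le25m$ nonempty clusters. For $l\le24m$, put
$$e_l=\sum_{i\in\mathcal C_l}\phi_i-n_lz_l,\qquad d_l=|\mathcal C_l|-n_l .$$
Since $|\phi_i|\le1$, both $\mathbb E|e_l|^2$ and $\mathbb Ed_l^2$ are at most $n_l$. Some assignment therefore satisfies
$$\sum_l\frac{(2|e_l|+|d_l|)^2}{n_l}\le9\cdot24m .$$
Fix such an assignment. For any $f$, let $t_l=\langle f,z_l\rangle$, so that $|t_l|\le|f|$. Then
$$\begin{aligned}|\mathcal C_l|\langle f,\mu_l\rangle^2&\ge2t_l\sum_{i\in\mathcal C_l}f(i)-t_l^2|\mathcal C_l|\\&=n_lt_l^2+2t_l\langle f,e_l\rangle-t_l^2d_l\\&\ge\frac12n_lt_l^2-\frac{(2|e_l|+|d_l|)^2}{2n_l}|f|^2,\end{aligned}$$
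where the left side is read as zero for an empty cluster. Summing over $l$ gives
$$B_0\preceq2B_n+\frac{216m}nI. \tag{22}$$
Combining (19), (21) and (22), and using $\eta\ge c_b(\log m)/m$, proves (2). □
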